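\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,dsfont}
\usepackage{hyperref}

\renewcommand{\baselinestretch}{1.1}
\def\R{{\mathbb R}}
\def\p{{\mathbb P}}
\def\E{{\mathbb E}}
\def\bX{\boldsymbol{X}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{example}[theo]{Example}
\newtheorem{rems}[theo]{Remarks}

\def\EndProof{\hfill {\scriptsize $\Box$}}
\def\EndExample{\hfill {\scriptsize $\blacksquare$}}
\numberwithin{equation}{section}

\begin{document}
\title{A Short Proof of Strict Consistency of the Gini Index under Auto-Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
W\"uthrich proved that the true regression function is the only maximizer of the Gini index among
auto-calibrated regression functions. We derive this from a single inequality for two independent
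risks, using the tower property and the symmetry between the two risks. The proof needs neither
convex order nor comonotonicity, and it has no equality case to analyze. It also covers predictions
with ties.
\end{abstract}

\section{Introduction}
The Gini index judges a regression model by the order in which it puts the risks, so it cannot tell
the true regression function from a strictly increasing transformation of it. W\"uthrich
\cite[Theorem 4.5]{W} showed that no ambiguity remains under auto-calibration: every auto-calibrated
model other than the true one has a strictly smaller Gini index. The difficulty lies in the
strictness. The proof in \cite{W} passes through the Lorenz curve and the convex order, and it then
studies equality in Jensen's inequality by means of conditional essential infima and suprema.

A second proof is due to Denuit--Trufin \cite{DT}, who obtain the result from a general principle for
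criteria that are optimized by predictors comonotonic with the true regression function. For binary
responses, a related argument was given earlier by Menon et al.~\cite{Menon}; it takes as known that
an optimal ranking function is a strictly monotone transformation of the true probability.
Also in the binary setting, Narasimhan--Agarwal \cite{NA} and Kallus \cite[Lemma 20]{Kallus} bound the
squared error of a recalibrated predictor in terms of its loss in ranking performance.

We give a direct proof, see Theorem \ref{main}, below. It starts from the familiar description of the
Gini index through two independent risks, see Yitzhaki--Schechtman \cite{YS}. That the true regression
function orders such a pair optimally is also well known, see Example 1 of Cl\'emen\c{c}on et
al.~\cite{CLV}. Our contribution is the step to strictness. We write down one event on which an
auto-calibrated model loses against the true one, and we see by symmetry that this event has positive
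probability unless the two models agree.

\medskip

{\bf Organization.} Section \ref{sec scoring} fixes the setting, and Section \ref{sec Gini} writes
the Gini index in terms of two risks. Section \ref{sec main} contains the proof, a comparison with the
earlier arguments and an error bound. Section \ref{sec conclusions} summarizes.

\section{Strictly consistent scoring}
\label{sec scoring}
The response $Y$ is non-negative, integrable and not a.s.~constant; for a constant response the Gini
index is undefined. A regression function is a real-valued measurable function $\widehat{\mu}$ of the
covariates $\bX$, and $\mu^\dagger$ denotes the true one. We abbreviate the true mean and the
prediction by
\begin{equation*}
M=\mu^\dagger(\bX)=\E[Y\,|\,\bX] \qquad\text{and}\qquad P=\widehat{\mu}(\bX).
\end{equation*}
A score is {\it strictly consistent} on a class of regression functions containing $\mu^\dagger$ if
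$\mu^\dagger$ is its a.s.~unique maximizer in that class; see Gneiting \cite{Gneiting} for background.

Throughout, $(Y',\bX')$ is an independent copy of $(Y,\bX)$, with $M'=\mu^\dagger(\bX')$ and
$P'=\widehat{\mu}(\bX')$. By {\it symmetry} we mean that exchanging the two copies preserves their joint
distribution. We set
\begin{equation*}
c=\E\left[(Y-Y')_+\right]=\tfrac12\,\E\left[|Y-Y'|\right]~\in~(0,\infty).
\end{equation*}

\section{The Gini index in pairwise form}
\label{sec Gini}
We recall the definition used in \cite{W}, where all predictions are assumed to have continuous
distributions. With $F_P^{-1}$ the quantile function of $P$, the {\it cumulative accuracy profile} at
$\alpha\in(0,1)$ and the {\it Gini index} (in its machine learning version) are
\begin{equation}\label{definition}
{\rm CAP}_{Y,P}(\alpha)=\frac{\E\big[Y\,\ind{P>F_P^{-1}(1-\alpha)}\big]}{\E[Y]},
\qquad
G_{Y,P}=\frac{\int_0^1{\rm CAP}_{Y,P}(\alpha)\,d\alpha-1/2}{\int_0^1{\rm CAP}_{Y,Y}(\alpha)\,d\alpha-1/2}.
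\end{equation}
If the distribution of $Y$ has atoms, the denominator of $G_{Y,P}$ is taken to be
$\E[|Y-Y'|]/(4\E[Y])$. The following reformulation is standard.

\begin{lemma}\label{lemma pairs}
If $P$ has a continuous distribution, then
\begin{equation}\label{pairs}
G_{Y,P}=\frac1c\,\E\left[(Y-Y')\,\ind{P>P'}\right].
\end{equation}
\end{lemma}

\noindent{\bf Proof.} For uniformly distributed $\alpha$, the quantile $F_P^{-1}(1-\alpha)$ has the
distribution of $P'$, so Fubini's theorem gives the first of the identities
\begin{equation}\label{area}
\E[Y]\int_0^1{\rm CAP}_{Y,P}(\alpha)\,d\alpha=\E\left[Y\,\ind{P>P'}\right],
\qquad
\E[Y]=\E\left[(Y+Y')\,\ind{P>P'}\right].
\end{equation}
The second holds by symmetry, since $P\neq P'$, a.s. Hence the numerator of $G_{Y,P}$ is
$\E[(Y-Y')\ind{P>P'}]/(2\E[Y])$. The denominator is $c/(2\E[Y])$: for continuous $Y$ by the same
calculation with $Y$ in place of $P$, and otherwise by definition.
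\EndProof

\medskip

If $P$ has atoms, we take \eqref{pairs} as the definition of $G_{Y,P}$. This amounts to counting the
ties $P=P'$ with weight $1/2$ in the first identity of \eqref{area}; for a discussion of ties see
Brauer--W\"uthrich \cite{BW}. From here on, no continuity is assumed.

\begin{example}[binary responses]\normalfont
Let $Y\in\{0,1\}$. Then $c=\p[Y=1,Y'=0]$, and \eqref{pairs} and symmetry give
\begin{equation*}
G_{Y,P}=\p[P>P'\,|\,Y=1,Y'=0]-\p[P<P'\,|\,Y=1,Y'=0]=2\,{\rm AUC}-1,
\end{equation*}
where AUC is the area under the receiver operating characteristic curve. The results below therefore
apply to the AUC as well.
\EndExample
\end{example}

\section{Auto-calibration and strict consistency}
\label{sec main}
We call $\widehat{\mu}$ {\it auto-calibrated} for $Y$ if $\E[Y\,|\,P]=P$, a.s., see Kr\"uger--Ziegel
\cite{KZ}. Since $P$ is a function of $\bX$, the tower property makes this equivalent to
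\begin{equation}\label{auto}
\E[M\,|\,P]=P,\qquad\text{a.s.}
\end{equation}
In particular, $\mu^\dagger$ is auto-calibrated.

\begin{theo}[W\"uthrich \cite{W}]\label{main}
Let $\widehat{\mu}$ be auto-calibrated for $Y$. Then either $\widehat{\mu}(\bX)=\mu^\dagger(\bX)$,
a.s., or $G_{Y,\mu^\dagger(\bX)}>G_{Y,\widehat{\mu}(\bX)}$.
\end{theo}

\noindent{\bf Proof.} Consider the event $B=\{P\le P'<M\}$. We have
\begin{align}
c\,(G_{Y,M}-G_{Y,P})
&=\E\left[(M-M')_+-(M-M')\,\ind{P>P'}\right]\nonumber\\
&\ge\E\left[(M-M')\,\mathds{1}_B\right]
~=~\E\left[(M-P')\,\mathds{1}_B\right].\label{key}
\end{align}
The first step is \eqref{pairs} together with $\E[Y-Y'\,|\,\bX,\bX']=M-M'$. The second holds pointwise,
because $B$ and $\{P>P'\}$ are disjoint. For the third, note that $B$ is determined by $(\bX,P')$, and
that $\E[M'\,|\,\bX,P']=P'$ by independence and \eqref{auto}.

Since $M-P'>0$ on $B$, it remains to show that $\p[M\neq P]>0$ implies $\p[B]>0$. By \eqref{auto}, $M$
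and $P$ have the same mean. Thus $\p[P<M]>0$, and so $\p[P\le t<M]>0$ for some rational $t$. By symmetry
and independence,
\begin{equation}\label{square}
\p[B]~\ge~\p\left[P\le t<M,~P'\le t<M',~P\le P'\right]~\ge~\tfrac12\,\p[P\le t<M]^2,
\end{equation}
which is positive.
\EndProof

\begin{rems}\normalfont
\begin{itemize}
\item In insurance terms, on $B$ the tariff does not rank the first policy above the second, although
the true mean of the first exceeds the price of the second. By auto-calibration that price is correct
on average. Ranking the first policy higher on $B$ therefore gains $M-P'$ on average.

\item Lemma \ref{lemma pairs} and the two displays \eqref{key}--\eqref{square} are the entire argument,
starting from definition \eqref{definition}. Compared with \cite{W}, we do without the convex order,
the Lorenz curve, the passage to the Gini index of economics, Jensen's inequality and the conditional
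essential bounds.

\item A proof through optimal rankings, which is the route of \cite{Menon} and the one described in the
abstract of \cite{DT}, has three tasks. It must show that predictors ordered like $M$ are optimal, that
every optimal predictor is ordered like $M$, and that an auto-calibrated predictor ordered like $M$
equals $M$. The second task is the equality case of a rearrangement inequality. The third has to turn an
order relation into an identity, and ties need care here: if $M$ is constant, every predictor is
optimal, whether or not it is a function of $M$. Neither of these two tasks arises above, since
\eqref{key} bounds the difference of the Gini indices from below by an explicit positive quantity.

\item For auto-calibrated $P$, conditioning on $(P,P')$ in \eqref{pairs} gives
$c\,G_{Y,P}=\E[|P-P'|]/2$, and we have $\E[P]=\E[Y]$. So Theorem \ref{main} also holds for the Gini
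index of economics, $\E[|P-P'|]/(2\E[P])$.
\end{itemize}
\end{rems}

Using all thresholds $t$ at once turns the proof into an error bound. For binary responses, bounds of
this square-root type go back to Narasimhan--Agarwal \cite{NA}.

\begin{cor}
If $\widehat{\mu}$ is auto-calibrated for $Y$, then
\begin{equation*}
G_{Y,M}-G_{Y,P}~\ge~\frac1{2c}\int_0^\infty\p[P\le t<M]^2\,dt.
\end{equation*}
If, in addition, $M\le b$, a.s., for a constant $b$, then
$\E[|M-P|]\le\sqrt{8bc\,(G_{Y,M}-G_{Y,P})}$.
\end{cor}

\noindent{\bf Proof.} Since $P'\ge0$, a.s., the last term in \eqref{key} equals
$\int_0^\infty\p[P\le P'\le t<M]\,dt$. This integrand is at least the middle term of \eqref{square}, and
the second inequality in \eqref{square} holds for every $t$. This gives the first claim. If $M\le b$,
equality of the means yields
\begin{equation*}
\tfrac12\,\E[|M-P|]=\E[(M-P)_+]=\int_0^b\p[P\le t<M]\,dt,
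\end{equation*}
and the second claim follows from the first by the Cauchy--Schwarz inequality.
\EndProof

\section{Conclusions}
\label{sec conclusions}
Strict consistency of the Gini index under auto-calibration rests on two facts about the event
$\{P\le P'<M\}$. An auto-calibrated model loses on it against the true model, and it has positive
probability whenever the two models differ. Both facts need only a finite mean of the response. They
hold for continuous and discrete responses alike, with or without ties in the predictions.

\end{document}
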